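# Sensorless Power Factor Compensation of an AC-DC Converter with a Bounded, Arbitrarily Varying Load: Randomization Is Necessary and, in the Long Run, Sufficient

Claude

*Autonomous unpublished manuscript*

*Abstract*— Power factor compensation (PFC) of an AC-DC boost converter from its output voltage alone is studied when the load conductance is any measurable function between two known positive bounds. The converter is described by its switched model, with any number of phases and a positive series resistance. The source is any waveform with $s\ge2$ bounded derivatives that leaves a modulation margin and can supply the range of loads. It is shown that no deterministic controller brings the worst-case current distortion below a positive constant, however fast it switches. A controller that draws the switch positions at random removes this obstruction. It uses exact voltage samples of period $h$ and knows only bounds on the inductance and resistance. Almost surely, from every initial state, its long-run mean-square distortion is $O(h^{2s/(2s+3)})$ and its long-run regulation error is $O(h^{s/(2s+3)})$. No controller with the same samples has a better order of distortion. Both lower bounds hold as soon as one source satisfies the assumptions strictly.

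## I. INTRODUCTION

An AC-DC boost converter with $m$ independent input currents obeys

$$L\frac{di}{dt}=-ri-uv+e(t),\tag{1}$$

$$C\frac{dv}{dt}=u^\top i-G(t)v.\tag{2}$$

Here $i\in\mathbb R^m$ is the input current, $v\in\mathbb R$ is the output voltage, $e$ is the source voltage, $G$ is the load conductance, and $r$ is the series resistance. The switch position $u$ takes values in a finite set $U\subset\mathbb R^m$ whose convex hull $P$ contains the origin in its interior. The single-phase full bridge has $U=\{-1,0,1\}$. For the three-phase bridge, $m=2$ and $U$ consists of the vertices and centre of a hexagon. Allowing $u\in P$ gives the averaged model.

The objective is to draw a current proportional to $e$ and to keep $v$, on average, at a desired value $V_d$. Classical designs measure $i$, $v$ and $e$ [1]. Sensorless control asks whether $v$ alone is enough.

Tavan and Sabahi [2] estimate the current, the source amplitude and the load from $v$, under persistency of excitation, and suggest a certainty-equivalent controller. In [3] the phase of the source is estimated together with its amplitude and the current. Certainty-equivalent loops with a known source are analysed in [4]. These results treat the unknown quantities as constants in the averaged model. The switching ripple of $v$ carries further information. It is used for single-sensor PFC in [5], and a theory of such virtual measurements is given in [6].

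A real DC load, such as an inverter or a dimmed LED driver, may vary as fast as the rectifier itself. Its current enters (2) at the same place as $u^\top i$, the only term through which the AC side can be seen. It is therefore not clear that voltage-only PFC remains possible. We know of no earlier result for a load whose rate of change is unrestricted.

The main contribution of this paper is to settle this question for long-run performance, under Assumption 1 below. Every deterministic controller has a positive floor on its worst-case distortion. A randomized controller has none, and its closed loop is analysed globally, on the switched model, with no excitation assumption. The source need not be sinusoidal or periodic, and $L$ and $r$ need not be known. The optimal order of distortion in the sampling period is also determined.

Several ingredients are classical. Random modulation is used in power electronics to shape spectra [7]. Random inputs are known to permit regression under arbitrary noise [8], and a similar gap between deterministic and random strategies occurs for arbitrarily varying channels [9]. The exponent is that of nonparametric estimation of a derivative [10], and we use higher-order kernels and Le Cam's two-point method [11]. The tracking argument uses the energy in the increment [12].

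## II. PROBLEM STATEMENT

The capacitance $C$ is known, while $L$ and $r$ lie in known compact subintervals of $(0,\infty)$. A positive resistance is also invoked in [2] to bound the state. A *load* is any measurable function with values in $[G_-,G_+]$, where $0<G_-<G_+$.

Unity power factor means $i=ge$ for a constant $g>0$. By (1), this requires $uv=w_g$, where

$$w_g:=(1-rg)e-Lg\dot e.\tag{3}$$

By (2), under the heaviest load the steady state of $v^2$ is then the bounded solution $z_g$ on $\mathbb R$ of

$$\frac C2\dot z_g=g\,w_g^\top e-G_+z_g.\tag{4}$$

Fix an integer $s\ge2$, positive constants $M,T,V_m$, a margin $\mu\in(0,1/2)$, and a range $0<g_-<g_+$.

*Assumption 1:* The source $e\in C^s(\mathbb R;\mathbb R^m)$ satisfies the following for all $t$.

- (A1) $|e^{(\alpha)}(t)|\le M$ for $\alpha=0,\dots,s$.
- (A2) $z_g\ge V_m^2$ and $w_g/\sqrt{z_g}\in(1-2\mu)P$ for all $g\in[g_-,g_+]$.
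- (A3) With $W(t):=T^{-1}\int_t^{t+T}|e|^2$,

$$g_-(1-rg_-)W(t)\le G_-V_d^2,\qquad g_+(1-rg_+)W(t)\ge G_+V_d^2 .$$

Such a source is called *admissible*. It is *strictly admissible* if all sources sufficiently close to it in the uniform $C^s$ norm are admissible. Condition (A2) says that each ideal current can be realized, with a margin, under the heaviest load. Condition (A3) says that the range of $g$ covers the range of load powers.

*Remark 1:* Consider the single-phase bridge with $e=E\sin\omega t$ and $T=2\pi/\omega$. The amplitude of $w_g$ is $B_g=E\sqrt{(1-rg)^2+(L\omega g)^2}$. Suppose that (A3) is strict and that

$$\frac{g(1-rg)E^2}{2G_+}-\frac{gEB_g}{2\sqrt{G_+^2+C^2\omega^2}}>B_g^2,\qquad g\in[g_-,g_+].$$

The left side is $\min_t z_g$, so $e$ is strictly admissible for suitable $M,V_m,\mu$. For small $L,r$ and large $C$, such $g_\pm$ exist whenever $V_d^2G_-/G_+>E^2$. As the load interval shrinks, this becomes the usual condition $V_d>E$.

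Call the intervals $[nT,(n+1)T]$ *cycles*. The *distortion* and the *regulation error* are

$$\mathcal D:=\limsup_{N\to\infty}\frac1{NT}\sum_{n<N}\ \min_{g\in[g_-,g_+]}\int_{nT}^{(n+1)T}|i-ge|^2dt,\tag{5}$$

$$\mathcal E:=\limsup_{t\to\infty}\Big|\frac1t\int_0^tv^2-V_d^2\Big|.\tag{6}$$

If $\mathrm{PF}_n$ is the power factor on the $n$th cycle, the $n$th term of (5) is at least $(1-\mathrm{PF}_n^2)\int|i|^2$. Equality holds when the unconstrained minimizer lies in $[g_-,g_+]$.

A *deterministic controller* is any rule that determines $u(t)\in P$ causally from the continuous signal $v$ and gives a unique closed-loop solution on $[0,\infty)$. A *sampled controller* chooses, at each $t_k:=kh$, the $P$-valued input on $[t_k,t_{k+1})$ as a measurable function of $v(t_0),\dots,v(t_k)$ and a random seed. The source and the load are fixed in advance, so they do not depend on the seed.

*Theorem 1:* Let $\beta:=s/(2s+3)$.

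I. There are $c,h_0>0$ such that, for $h\le h_0$, the sampled controller of Sections III and IV has the following property. For all $L,r$ in the given intervals, every admissible source, every load and every initial state, almost surely

$$\mathcal D\le c\,h^{2\beta},\qquad \mathcal E\le c\,h^{\beta},\tag{7}$$

and the times at which $v\le V_m/4$ have upper density at most $ch^{2\beta}$. This controller holds one position $u\in U$ during each sampling period.

Now fix $L$, $r$ and the initial state, allow the controller to know them, and suppose that a strictly admissible source exists. Then there are $c',h_0'>0$ such that the following hold.

II. For every deterministic controller, some admissible source and some load give $\mathcal D\ge c'$.

III. For $h\le h_0'$ and every sampled controller, some admissible source and some load give $\mathcal D\ge c'h^{2\beta}$ almost surely.

Points II and III are proved in Section V. We first fix some conventions. The energy $H=(L|i|^2+Cv^2)/2$ satisfies

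$$\dot H=e^\top i-r|i|^2-Gv^2.\tag{8}$$

Hence, whatever the input, $i$ and $v$ are bounded by a constant $K$ and are $K$-Lipschitz after a deterministic time $t_*$. Only $t_*$ depends on the initial state. Pointwise estimates below are meant for large $t$. The symbols $c$ and $O(\cdot)$ involve only the fixed data, and never $h$, the particular source and load, or the initial state.

For a signal $x$, put

$$\|x\|_p:=\limsup_{t\to\infty}\Big(\frac1t\int_0^t|x|^p\Big)^{1/p}.$$

For a kernel $f$ on $\mathbb R_+$, $|f|_p$ is the ordinary $L^p$ norm. Young's inequality gives $\|f*x\|_p\le|f|_1\|x\|_p$. A bounded signal supported on a set of density zero has $\|x\|_p=0$.

## III. ESTIMATOR DESIGN

### A. Design procedure

Since the origin is interior to $P$, there is a zero-mean law on $U$ with positive definite covariance $\Sigma_0$. Given $\bar u\in P_\mu:=(1-\mu)P$, mix this law, with weight $\mu$, with a law on $U$ of mean $\bar u/(1-\mu)$. The latter can be taken from barycentric coordinates in a fixed triangulation of $P$. The mixture has mean $\bar u$ and covariance $\Sigma(\bar u)\succeq\mu\Sigma_0$.

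In a *regular step*, the controller selects $\bar u_k\in P_\mu$, draws $u_k$ from this mixture, and holds it on $[t_k,t_{k+1})$. Let $\mathcal F_k$ be generated by all draws made before $u_k$. Write $i_k,v_k$ for the state at $t_k$, and $G_k$ for the mean of $G$ over the step. From (2),

$$y_k:=\frac Ch(v_{k+1}-v_k)=u_k^\top i_k-G_kv_k+O(h).\tag{9}$$

Define the bounded, available quantity

$$j_k:=\Sigma(\bar u_k)^{-1}(u_k-\bar u_k)\,y_k.\tag{10}$$

Both $i_k$ and $G_kv_k$ are $\mathcal F_k$-measurable. Therefore

$$\mathbb E[j_k\mid\mathcal F_k]=i_k+O(h).\tag{11}$$

The load has dropped out of (11), without any assumption on its regularity. In a step that is not regular, set $j_k=0$. On $[t_k,t_{k+1})$ define the signals $j(t):=j_{k-1}$ and $w(t):=u_kv_k$.

Two standard facts control the fluctuation of $j$. By the Azuma–Hoeffding inequality [13], a sum of scalar martingale differences bounded by constants $c_k$ exceeds $x$ in modulus with probability at most $2\exp(-x^2/(2\sum c_k^2))$. Also, if the $X_k$ are uniformly bounded and $X_k$ is $\mathcal F_{k+N}$-measurable for a fixed $N$, then

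$$\frac1n\sum_{k<n}\big(X_k-\mathbb E[X_k\mid\mathcal F_k]\big)\to0\quad\text{almost surely}.\tag{12}$$

This follows from the first fact and the Borel–Cantelli lemma, applied to each residue class modulo $N$.

*Lemma 1:* Let $\nu_k$ be $\mathcal F_{k+1}$-measurable, with $|\nu_k|\le1$ and $\mathbb E[\nu_k\mid\mathcal F_k]=0$. Let $\nu(t)=\nu_k$ on $[t_k,t_{k+1})$. For $f\in L^1\cap L^2$ and $2\le p<\infty$, almost surely

$$\|f*\nu\|_p\le c_p\sqrt h\,|f|_2.\tag{13}$$

*Proof:* Suppose first that $f$ has compact support. Then $(f*\nu)(t)=\sum_kc_k(t)\nu_k$ has a bounded number of terms, and $\sum_kc_k(t)^2\le h|f|_2^2$ by the Cauchy–Schwarz inequality. Condition on the draws that precede these terms. The Azuma–Hoeffding inequality bounds the conditional $p$th moment by $(c_p\sqrt h|f|_2)^p$. Apply (12) to the integrals of $|f*\nu|^p$ over successive steps. For general $f$, truncation changes $f*\nu$ by at most the $L^1$ norm of the discarded tail. ∎

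### B. Inductor parameters estimation

The parameters $L$ and $r$ are identified on the test intervals $[n^2,n^2+T+2]$, for integers $n\ge T+2$, with endpoints rounded to sampling instants. Their union $S$ has density zero. All steps outside $S$ are regular. If $L$ and $r$ are known, the tests can be omitted.

Fix $b\ne0$ with $\pm b\in P_\mu$, and small constants $V_1>0$ and $\ell\in(0,1]$. A test proceeds as follows.

1. Draw $u\in U$ uniformly. Hold it until the first sampling instant $t^\circ$ at which $v^\circ:=v(t^\circ)$ satisfies $|v^\circ|\ge V_1$. Abandon the test if time $T$ elapses first.
2. At $t^\circ$, draw a fair sign $\sigma$. Make regular steps with $\bar u_k=\sigma b$ until time $\ell$ has elapsed.

In any remaining part of the interval, make regular steps with $\bar u_k=0$.

Choose a smooth function $\varphi$ with values in $\mathbb R^2$ and compact support in $(0,1)$ such that $\int\varphi=(1,0)^\top$ and $\int\theta\varphi(\theta)d\theta=(0,1)^\top$. For each completed test, form the $2\times2$ matrix and the vector

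$$\Phi:=\frac{\sigma}{\ell v^\circ}\int_0^1[\,\varphi'(\theta),\,-\varphi(\theta)\,]\;b^\top j(t^\circ+\ell\theta)\,d\theta,\qquad Y:=\frac{\sigma}{v^\circ}\int_0^1\varphi(\theta)\,b^\top w(t^\circ+\ell\theta)\,d\theta.\tag{14}$$

Let $\Phi_{\rm av}$ and $Y_{\rm av}$ be their averages over the tests completed so far. Set $(\hat L,\ell\hat r)^\top:=\Phi_{\rm av}^{-1}Y_{\rm av}$, and clip $\hat L,\hat r$ to the known intervals. When this formula is undefined, use the midpoints.

*Lemma 2:* For suitable $V_1,\ell$ and all small $h$, almost surely, for all large $t$,

$$|\hat L-L|+|\hat r-r|\le ch.\tag{15}$$

*Proof:* We first show that infinitely many tests are completed. By (A3), $|e|$ exceeds a positive constant at some point in the first $T$ time units of each test. Since the origin is interior to $P$, some $u\in U$ has $u^\top e\ge c>0$ at that point.

Suppose that this $u$ is drawn and the test is abandoned. Then $|v|\le V_1+Kh\le2V_1$ during those $T$ time units. By (2), the primitive of $u^\top i$ is $O(V_1)$ there. A Lipschitz function on an interval of length $T$ whose primitive is $O(\epsilon)$ is itself $O(\sqrt\epsilon)$. Thus $u^\top i=O(V_1^{1/2})$. By (1), the primitive of $u^\top e$ is $O(V_1^{1/2})$, and so $u^\top e=O(V_1^{1/4})$.

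For small $V_1$ this is a contradiction. Hence each late test is completed with conditional probability at least $1/|U|$, and almost surely infinitely many are completed.

Let $\mathbb E^\circ$ denote expectation given the past at $t^\circ$, before $\sigma$ is drawn. Multiply (1) by $\sigma\varphi\,b^\top/v^\circ$, integrate by parts in $\theta$, and take expectations. The source term vanishes because $\mathbb E^\circ\sigma=0$. Using (11), we get

$$\mathbb E^\circ Y=(\mathbb E^\circ\Phi)(L,\ell r)^\top+O(h/\ell).\tag{16}$$

Moreover,

$$i(t^\circ+\ell\theta)=i(t^\circ)+\frac1L\int_{t^\circ}^{t^\circ+\ell\theta}\big(e-ri(t^\circ)-uv^\circ\big)dt+O(\ell^2).$$

Since $\mathbb E^\circ[\sigma u]=b$, this gives $\mathbb E^\circ[\sigma i(t^\circ+\ell\theta)]=-bv^\circ\ell\theta/L+O(\ell^2)$. By the choice of $\varphi$,

$$\mathbb E^\circ\Phi=\frac{|b|^2}{L}I_2+O(\ell+h/\ell).\tag{17}$$

Fix $\ell$ small, and then take $h$ small. Apply (12) along the completed tests. By (17), $\Phi_{\rm av}$ eventually has a bounded inverse. By (16), eventually $Y_{\rm av}-\Phi_{\rm av}(L,\ell r)^\top=O(h)$. ∎

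### C. Source, state and load estimation

Put $\tau:=h^{1/(2s+3)}$, so that $\tau^s=h^\beta$. Choose a smooth kernel $\kappa$ with compact support in $(0,1)$, with $\int\kappa=1$, and with vanishing moments of orders $1,\dots,s-1$. Let $\kappa_\tau(t):=\kappa(t/\tau)/\tau$. The source and the current are estimated by

$$\hat e:=\kappa_\tau*(w+\hat rj)+\dot\kappa_\tau*(\hat Lj),\tag{18}$$

$$\hat L\frac{d\hat\imath}{dt}=-\hat r\hat\imath-w+\hat e.\tag{19}$$

On $[t_k,t_{k+1})$, let $\hat G$ be the smallest minimizer of

$$\big|u_{k-1}^\top\hat\imath(t_k)-\gamma v_k-y_{k-1}\big|\quad\text{over }\gamma\in[G_-,G_+].\tag{20}$$

Initial values are arbitrary. For a signal $x$ and $t\in[t_k,t_{k+1})$, let $\langle x\rangle(t)$ denote the mean of $x$ over $[t_{k-1},t_k]$.

*Lemma 3:* For any adapted choice of the means $\bar u_k$ outside $S$, and for $2\le p<\infty$, almost surely

$$\|\hat e-e\|_p\le c_p\tau^s,\qquad\|\dot{\hat e}-\dot e\|_p\le c_p\tau^{s-1},\tag{21}$$

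$$\|\hat\imath-i\|_2+\|(\hat G-\langle G\rangle)v\|_2\le c\tau^s.\tag{22}$$

*Proof:* Let $\nu_k:=j_k-\mathbb E[j_k\mid\mathcal F_k]$. By (11), $j(t)=i(t)+\nu(t-h)+O(h)$ outside a set of density zero. By (1), $\kappa_\tau*e=\kappa_\tau*(uv+ri)+\dot\kappa_\tau*(Li)$. Together with (15), this gives

$$\hat e-\kappa_\tau*e=(r\kappa_\tau+L\dot\kappa_\tau)*\nu(\cdot-h)+\kappa_\tau*q_1+\dot\kappa_\tau*q_2,$$

where $\|q_1\|_p+\|q_2\|_p\le ch$.

Differentiate $\alpha$ times, for $\alpha=0,1$. By Lemma 1, the first term has seminorm at most $c_p\sqrt h\,\tau^{-\alpha-3/2}=c_p\tau^{s-\alpha}$. The other two contribute $O(h\tau^{-\alpha-1})$, which is smaller. Taylor's formula and the moment conditions give $|\kappa_\tau*e^{(\alpha)}-e^{(\alpha)}|\le c\tau^{s-\alpha}$. This proves (21).

The error $\tilde\imath:=\hat\imath-i$ satisfies

$$\hat L\frac{d\tilde\imath}{dt}=-\hat r\tilde\imath+(\hat e-e)+O(h).$$

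This filter is uniformly stable, so $\|\tilde\imath\|_2\le c\tau^s$. Also $|\hat e|\le c/\tau$, so $\tilde\imath$ changes by $O(h/\tau)$ within a step.

By (9), the choice $\gamma=G_{k-1}$ makes (20) at most $c(|\tilde\imath(t_k)|+h)$. The minimizer does at least as well. Hence $|(\hat G-G_{k-1})v_k|\le2c(|\tilde\imath(t_k)|+h)$, and (22) follows. ∎

## IV. ADAPTIVE OUTPUT FEEDBACK CONTROL

The controller simulates the ideal converter (3), (4) with the estimated source and load, and applies the input of that simulation. On $[t_k,t_{k+1})$, let

$$\dot\zeta=\tau^s(V_d^2-v_k^2),\qquad g:=\min\{g_+,\max\{g_-,\zeta\}\},\tag{23}$$

$$\hat w:=(1-\hat rg)\hat e-\hat Lg\dot{\hat e},\qquad\frac C2\dot{\hat z}=g\,\hat w^\top\hat e-\hat G\hat z,\tag{24}$$

$$\hat v:=\sqrt{\max\{\hat z,V_m^2/4\}},\qquad u_c:=\operatorname{Proj}_{P_\mu}(\hat w/\hat v).\tag{25}$$

Here Proj is the Euclidean projection. Outside $S$, the mean of the regular step is $\bar u_k:=\langle u_c\rangle(t_k)$. Note that $|\dot g|\le c\tau^s$.

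The effect of the two saturations in (25) is measured by

$$\rho_1:=\hat w-u_c\hat v,\qquad\rho_2:=g\,u_c^\top\hat e-\hat G\hat v-C\dot{\hat v}.$$

*Lemma 4:* Almost surely, $\|\rho_1\|_2+\|\rho_2\|_2\le c\tau^s$.

*Proof:* Let $w_*(t):=w_{g(t)}(t)$ and $z_*(t):=z_{g(t)}(t)$. The function $z_g$ is a quadratic polynomial in $g$ with bounded coefficients. Hence $z_*$ satisfies (4) up to $O(\tau^s)$, and

$$\frac C2\frac d{dt}(\hat z-z_*)=-\hat G(\hat z-z_*)+(G_+-\hat G)z_*+\chi,\tag{26}$$

where $\chi=g(\hat w^\top\hat e-w_*^\top e)+O(\tau^s)$. By (15), (21) and Hölder's inequality, $\|\hat w-w_*\|_p+\|\chi\|_p\le c_p\tau^{s-1}$.

Define $\eta$ by $(C/2)\dot\eta=-G_-\eta+|\chi|$ and $\eta(0)=|\hat z(0)-z_*(0)|$. Put

$$\Delta:=|\hat e-e|+|\hat w-w_*|+\eta,$$

so that $\|\Delta\|_4\le c\tau^{s-1}$. The middle term on the right of (26) is nonnegative and bounded. Therefore

$$z_*-\Delta\le\hat z\le c+\Delta.\tag{27}$$

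If $\Delta<V_m^2/2$, then (A2) and (27) give $\hat z>V_m^2/2$. Since $P$ is convex and contains a ball about the origin, they also give

$$\frac{\hat w}{\sqrt{\hat z}}\in\Big[(1-2\mu)\big(1-\Delta/V_m^2\big)^{-1/2}+c\Delta\Big]P.$$

So there is a constant $\Delta_0>0$ such that neither saturation acts when $\Delta\le\Delta_0$. In that case (24) gives $\rho_1=\rho_2=0$.

In every case, (24), (25) and (27) give $|\rho_1|+|\rho_2|\le c(1+\Delta)^2$. Combining the two statements yields $|\rho_1|+|\rho_2|\le c\Delta^2$. Since $s\ge2$, the required seminorms are at most $c\tau^{2s-2}\le c\tau^s$. ∎

*Proof of point I:* Let $x:=i-g\hat e$ and $\tilde v:=v-\hat v$. Substitution in (1), (2) gives

$$L\dot x=-rx-u_c\tilde v+f_1-(u-u_c)v,\tag{28}$$

$$C\dot{\tilde v}=u_c^\top x-\hat G\tilde v+f_2+(u-u_c)^\top i+(\langle G\rangle-G)v,\tag{29}$$

with

$$f_1:=e-\hat e+\rho_1-L\dot g\hat e+(\hat r-r)g\hat e+(\hat L-L)g\dot{\hat e},\qquad f_2:=\rho_2+(\hat G-\langle G\rangle)v.$$

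By Lemmas 2–4, $\|f_1\|_2+\|f_2\|_2\le c\tau^s$.

Write (28), (29) as $\dot X=A(t)X+f+f_o$, where $X=\operatorname{col}(x,\tilde v)$, $f=\operatorname{col}(f_1/L,f_2/C)$, and $f_o$ collects the terms that follow $f_1$ and $f_2$. The matrix $A(t)$ is bounded. Along $\dot X=AX$,

$$\frac d{dt}\,\frac{L|x|^2+C\tilde v^2}2=-r|x|^2-\hat G\tilde v^2.$$

So this system is uniformly exponentially stable for every realization.

The forcing $f_o$ is not small, but its filtered version $F$, defined by $\dot F=-F+f_o$, is. Indeed, outside $S$,

$$u-u_c=\big(u_k-\mathbb E[u_k\mid\mathcal F_k]\big)+\big(\langle u_c\rangle-u_c\big).$$

In the products with the first bracket, replace $(i,v)$ by $(i_k,v_k)$ at a cost $O(h)$. Lemma 1 then bounds their contribution to $\|F\|_2$ by $c\sqrt h$. The second bracket and $\langle G\rangle-G$ have primitives of size $O(h)$. Since $(i,v)$ is bounded and Lipschitz, integration by parts shows that they contribute $O(h)$. The set $S$ contributes nothing. Thus $\|F\|_2\le c\sqrt h\le c\tau^s$.

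Since

$$\frac d{dt}(X-F)=A(X-F)+(A+I)F+f,$$

we obtain $\|X\|_2\le c\tau^s$. With (21),

$$\|i-ge\|_2+\|v-\hat v\|_2\le c\tau^s.\tag{30}$$

The gain $g$ changes by $O(\tau^s)$ within a cycle, so $\mathcal D\le c\tau^{2s}$. The density statement follows from (30), $\hat v\ge V_m/2$ and Chebyshev's inequality.

It remains to bound $\mathcal E$. By (23),

$$\mathcal E\le ch+\limsup_{t\to\infty}\frac{|\zeta(t)|}{\tau^st}.\tag{31}$$

Suppose that $\zeta(t)>g_+$. Let $t'$ be the last time in $[t_*,t]$ at which $\zeta\le g_+$, or $t_*$ if there is none. On $[t',t]$ we have $g=g_+$, so (8) and (A3) give

$$G_+\int_{t'}^tv^2\ge\int_{t'}^t(e^\top i-r|i|^2)-c\ge G_+V_d^2(t-t')-c\int_{t'}^t|i-ge|-c.$$

Consequently,

$$\zeta(t)\le\max\{g_+,\zeta(t_*)\}+c+c\tau^s\int_0^t(|i-ge|+h).$$

The first inequality in (A3) gives the corresponding lower bound on $\zeta$. Now (30) and (31) yield $\mathcal E\le c\tau^s$. ∎

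*Remark 2:* The independence of the load from the seed was used only to obtain (11). Point I therefore also holds for a load that reacts to all earlier switch positions, provided that $G_k$ is $\mathcal F_k$-measurable.

*Remark 3:* Replacing $i$ by $i/C$ turns $(L,r,G,g,C)$ into $(LC,rC,G/C,g/C,1)$. If the bounds are given for these combinations, the controller does not need $C$ either.

## V. PERFORMANCE LIMITS

### A. Hidden perturbations of the source

Let $e^0$ be strictly admissible. Divide time into *windows* $J_n:=[n\lambda,(n+1)\lambda]$, with $\lambda\le1$, and define the cost of a window by

$$Q_n:=\min_{g\in[g_-,g_+]}\int_{J_n}|i-ge|^2.$$

Call $J_n$ *good* if it lies in one cycle, $n\lambda\ge t_*$, and $|v(n\lambda)|\ge2V_2$, where $V_2$ is chosen below. Then

$$\mathcal D\ge\limsup_{N\to\infty}\frac1{N\lambda}\sum_{n<N,\ J_n\text{ good}}Q_n.\tag{32}$$

*Lemma 5:* There are $c_0,V_2,p_0,\lambda_0>0$ such that, for $\lambda\le\lambda_0$, every trajectory with an admissible source has the following properties. On each good window, $|v|\ge V_2$. If $\mathcal D\le c_0$, the good windows have lower density at least $p_0$.

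*Proof:* By (A3), $g(1-rg)W\ge(g_-/g_+)G_+V_d^2$ for all $g\in[g_-,g_+]$. Average (8), using on each cycle the minimizer in (5). This gives

$$\liminf_{t\to\infty}\frac1t\int_0^tv^2\ge\frac{g_-}{g_+}V_d^2-c\sqrt{\mathcal D}.$$

The claims follow because $v$ is bounded by $K$ and is $K$-Lipschitz, while the windows that straddle two cycles have density at most $\lambda/T$. ∎

Fix a two-dimensional space of smooth $\mathbb R^m$-valued functions with compact support in $(0,1)$. Put $\varepsilon:=a\lambda^{s+1}$, where $a>0$ is a small constant. For each $n$, choose $\psi_n$ in this space, with $\int|\psi_n'|^2=1$, so that

$$\delta_n(t):=\varepsilon\,\psi_n(t/\lambda-n)\quad\text{satisfies}\quad\int_{J_n}\dot\delta_n^\top e^0=0.\tag{33}$$

This is possible because only one linear condition is imposed. The function $d_n:=L\dot\delta_n+r\delta_n$ has $C^s$ norm at most $ca$. Hence, for small $a$, every source $e^0+\sum_n\sigma_nd_n$ with $\sigma_n\in\{-1,0,1\}$ is admissible.

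*Lemma 6:* Let $e^\pm=e^0\pm d_n$, and suppose that two currents satisfy $|i^+-i^--2\delta_n|\le\varepsilon$ on $J_n$. If $\lambda\le\lambda_0$ and $\lambda_0$ is small enough, their costs satisfy

$$\max\{Q_n^+,Q_n^-\}\ge c_1\lambda^{2s+1},\qquad c_1:=(g_-La/2)^2.\tag{34}$$

*Proof:* For $g_1,g_2\in[g_-,g_+]$,

$$(i^+-g_1e^+)-(i^--g_2e^-)=(g_2-g_1)e^0-(g_1+g_2)L\dot\delta_n+O(\varepsilon).$$

Project onto $\dot\delta_n$, whose $L^2(J_n)$ norm is $a\lambda^{s+1/2}$. By (33), the left side has norm at least $(2g_-L-c\lambda)a\lambda^{s+1/2}\ge g_-La\lambda^{s+1/2}$. One of its two terms has at least half this norm. ∎

### B. Deterministic controllers

*Proof of point II:* Take $\lambda=\lambda_0$. Let $(i,v,u)$ be the closed-loop trajectory for the source $e^0$ and the constant load $G_0:=(G_-+G_+)/2$. If its distortion exceeds $c_0$, there is nothing to prove.

Otherwise, let $\delta$ be the sum of the $\delta_n$ over its good windows. Define

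$$e^\pm:=e^0\pm(L\dot\delta+r\delta),\qquad G^\pm:=G_0\pm\frac{u^\top\delta}{v},\tag{35}$$

with $G^\pm=G_0$ outside those windows. Since $|v|\ge V_2$ on good windows, both $G^\pm$ are loads when $a$ is small. They are fixed functions of time, because the controller is deterministic.

Substitution shows that $(i\pm\delta,v)$ solves (1), (2) for $(e^\pm,G^\pm)$, with the same input and the same initial state. The controller sees the same voltage, so these are the closed-loop trajectories. By (32) and Lemmas 5 and 6,

$$\mathcal D^++\mathcal D^-\ge p_0c_1\lambda_0^{2s}.$$

One of the two distortions is at least half of this constant. ∎

*Remark 4:* The construction is explicit in the lossless single-phase model of [2]. Suppose that a deterministic controller keeps $v\ge V>0$ for $e^0=E\sin\omega t$ and $G=G_0$. Take $T=2\pi/\omega$ and use $\delta=D\cos\omega t$ for all $t$ in (35), where $D=V(G_+-G_-)/2$. The initial currents then differ from the nominal one by $\pm D$, and

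$$e^\pm=(E\mp L\omega D)\sin\omega t.$$

Only the amplitude of the source has changed. Since $\delta$ is orthogonal to both sources on each cycle, one of the two cases has $\mathcal D\ge D^2/2$.

For $G_+=2G_-$, $E=0.75V_d$ and $V=0.95V_d$, the amplitude $D$ is about 12% of the nominal current amplitude $2G_0V_d^2/E$. The masking load current $u\delta$ is what a second bridge would draw from the bus if it switched in synchrony and carried the current $\delta$.

### C. Randomized controllers

A load fixed in advance cannot imitate a random $u$ as in (35). It can still hide $\delta_n$ statistically on a short window.

*Proof of point III:* Let $N:=\lceil\tau/h\rceil$ and $\lambda:=Nh$, so that $\tau\le\lambda\le2\tau$. Choose the data at random, independently of the seed. The source is $e^0+\sum_n\sigma_nd_n$, with independent fair signs $\sigma_n$. On the $k$th step, the load equals $\gamma_k$. The $\gamma_k$ are independent with density $q^2$, where $q\ge0$ is smooth and has compact support in $(G_-,G_+)$.

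Condition on the seed and on all data before a good window $J_n$. The state at $n\lambda$ is then fixed, and the controller is deterministic. Let $p^\pm$ be the densities of the $N$ subsequent samples under $\sigma_n=\pm1$. We show that they overlap.

Consider one step, with its initial state and input given. Write

$$v_{k+1}=v_k+h\Psi^\pm(\gamma_k).$$

The variational equations of (1), (2) give $(\Psi^\pm)'=-v_k/C+O(h)$ and $(\Psi^\pm)''=O(h)$. Since $|v_k|\ge V_2$, these maps are invertible. So, under either hypothesis, a possible history of samples determines the loads and the trajectory.

Take a history that is possible under both hypotheses. The two inputs coincide, and $v^+-v^-=O(h)$ because the samples coincide. By (1), the function $\xi:=i^+-i^--2\delta_n$ satisfies

$$L\dot\xi=-r\xi-u(v^+-v^-),\qquad\xi(n\lambda)=0.$$

Hence, for small $h$,

$$|i^+-i^--2\delta_n|\le ch\lambda\le\varepsilon\tag{36}$$

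up to the last sample of that history.

In the next step, compare the two solutions at a common load value $\gamma$. Their difference solves the linear system (1), (2) with initial current $O(\varepsilon)$, initial voltage zero, and source $2d_n=O(\varepsilon/\lambda)$. During the step, its current is therefore $O(\varepsilon)$ and its voltage is $O(h\varepsilon)$. The derivative of this difference in $\gamma$ starts from zero and is forced only by that voltage, so it is $O(h^2\varepsilon)$. Thus

$$|\Psi^+-\Psi^-|_{C^1}\le c\varepsilon.$$

Let $\Gamma^\pm$ be the inverse maps. For small $h$, both are defined on $\Psi^+(\operatorname{supp}q)\cup\Psi^-(\operatorname{supp}q)$. There they differ by $O(\varepsilon)$, and so do their derivatives. The square roots of the two conditional densities of $(v_{k+1}-v_k)/h$ are $q(\Gamma^\pm)|(\Gamma^\pm)'|^{1/2}$. They differ by $O(\varepsilon)$ on a bounded set, so the integral of their product is at least $1-c\varepsilon^2$.

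Integrating successively over the $N$ samples, from the last to the first, gives

$$\int\sqrt{p^+p^-}\ge(1-c\varepsilon^2)^N\ge1-ca^2,$$

because $N\varepsilon^2=a^2\lambda^{2s+3}/h\le2^{2s+3}a^2$. The constant $c$ does not depend on $a$. By the Cauchy–Schwarz inequality, for small $a$,

$$\int\min\{p^+,p^-\}\ge\frac12\Big(\int\sqrt{p^+p^-}\Big)^2\ge\frac14.$$

By (36) and Lemma 6, every complete history that is possible under both hypotheses has cost at least $c_1\lambda^{2s+1}$ under one of them. A good window therefore incurs this cost with conditional probability at least $1/8$.

Apply (12) to the windows, and use (32) and Lemma 5. Almost surely, jointly in the data and the seed,

$$\mathcal D\ge\min\{c_0,\ p_0c_1\lambda^{2s}/8\}\ge c'h^{2\beta}.$$

By Fubini's theorem, some fixed source and load give this inequality for almost every seed. ∎

## VI. CONCLUSION

When the load varies arbitrarily within known bounds, deterministic voltage-only PFC has a positive worst-case distortion at every switching speed. Under Assumption 1, random switching removes this floor without knowledge of the source waveform or the inductor parameters. The optimal order of the mean-square distortion is $h^{2s/(2s+3)}$, which is $h^{4/7}$ for a source with two bounded derivatives.

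The guarantees are long-run averages and assume exact samples and $r>0$. They do not ensure $v>0$ at every instant or enforce a prescribed current limit during start-up and tests. Such constraints, sensor noise, and the lossless case of point I are not treated.
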